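# RELATIVE ERROR PREDICTION WHEN CENSORING DEPENDS ON THE WHOLE COVARIATE PROCESS

Claude

*Autonomous unpublished manuscript*

We study relative error regression for a right-censored time series whose lifetime and censoring sequences are independent only conditionally on the entire covariate sequence. Covariates have support $[0,1]^d$, lifetimes are bounded away from zero and infinity, and the conditional probability of complete follow-up is bounded below. If there are no ties and the regression function lies in a known compact class, stationarity and ergodicity suffice for almost sure uniform consistency. Under $\alpha$-mixing of polynomial order greater than one, with densities bounded above and below and Lipschitz conditions, we find the logarithmic asymptotics of the minimax risk when the permitted influence of distant covariates fades faster than every power without vanishing. The rate is slower than every power of $n$. If instead covariates and lifetimes form a Markov chain of order $k$ with a positive $s$-smooth transition density, a polynomial rate is attained with no further condition on the censoring. It is the optimal complete-data rate when $s>2k(d+1)+1$.

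*2020 Mathematics Subject Classification.* 62G08, 62N02, 62M10, 62C20.

*Key words and phrases.* Censored data, conditional independence, minimax rate, relative regression, strong mixing.

## 1. Introduction

Durations recorded one after another, such as failure times or hospital stays, are often both censored and serially dependent. Let $Z_i=(X_i,T_i)$, $i\in\mathbb Z$, be a stationary sequence of covariates and positive lifetimes. Park and Stefanski [21] showed that the predictor with least mean squared relative error is
$$r(x)=\frac{m_1(x)}{m_2(x)},\qquad m_\ell(x)=\mathbb E[T_0^{-\ell}\mid X_0=x].$$
With censoring times $C_i$, we observe only $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=1_{\{T_i\le C_i\}}$ for $1\le i\le n$.

Kernel estimators of $r$ were studied by Jones *et al.* [16] for complete data and by Khardani and Slaoui [18] for censored data. For $\alpha$-mixing data, Khardani, Nefzi and Thabet [17] give the uniform rate $(\log n/n)^{2/(d+4)}$ for a Kaplan–Meier weighted estimator; see also [5, 13], and [7] for ergodic data. In these works the censoring is independent of the data. The authors of [17] observe that this is restrictive and suggest assuming instead that
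$$\mathbf T=(T_i)\ \text{ and }\ \mathbf C=(C_i)\ \text{ are independent given }\ \mathbf X=(X_i). \tag{1}$$

The literature on covariate-dependent censoring uses a different condition. Beran [3], and El Ghouch and Van Keilegom [9] for mixing data, assume that $T_i$ and $C_i$ are independent given $X_i$. The two conditions agree for i.i.d. triples. In a time series, however, earlier covariates may affect both the present lifetime and the present follow-up. The confounder is then the whole path $\mathbf X$, although the target depends on only $d$ variables. We know of no earlier estimation theory under (1).

Our purpose is to determine what can be learned under (1). For bounded variables and under a follow-up condition, we obtain three answers.

1. **Consistency needs no mixing.** For stationary ergodic data without ties, a function $r$ in a known compact class can be estimated uniformly and almost surely (Theorem 3.1).

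2. **Polynomial mixing does not give a polynomial rate.** Suppose that the influence of the covariate at lag $j$ is at most of order $e^{-a|j|}$ on the lifetime and $e^{-b|j|}$ on the censoring time. Under the mixing and regularity conditions of Section 3, the minimax risk is
$$\exp\Big\{-(1+o(1))\,(\sqrt a+\sqrt b)\sqrt{(\log n)/d}\Big\}.\tag{2}$$
Theorem 3.2 treats all positive decreasing influence profiles that decay faster than every power. However fast they decay, the risk is $n^{-o(1)}$.

3. **The Markov property restores a polynomial rate.** If $(Z_i)$ is a Markov chain with a positive and sufficiently smooth transition density, Stone's optimal rate [26] is attained (Theorem 3.3). The censoring may be nonstationary and may depend on the whole covariate path without any smoothness. Adjusting in the usual way for a fixed number of lags is inconsistent even in this model.

We use several earlier ideas. The first estimator rests on universal prediction [1, 6, 14]. The second uses the doubly robust transformation of Rubin and van der Laan [24], analysed for independent subjects by Sandqvist [25]. The third combines Besag's coding method [4], least squares hazard estimation [8] and undersmoothing [12].

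Our lower bounds use the parametrization of Robins *et al.* [23] and moment matching [19]. For independent data, Robins and Ritov [22] showed that unrestricted confounding functions prevent uniform consistency, and rough designs are known to slow estimation in finite dimension [2, 15]. Subpolynomial rates are familiar when the regression function itself has an infinite-dimensional argument [20]. Here we must also build a mixing covariate process from which two mechanisms with different memories read the same information.

Section 2 defines the estimators and Section 3 states the results. Section 4 contains an example. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Description of the model and estimators

Throughout, $X_i\in\mathcal X=[0,1]^d$, $C_i\ge0$ and $\ell\in\{1,2\}$. The lifetimes lie in a compact subinterval of $(0,\infty)$, which we take to be $[1,2]$ to fix the constants. Then $1\le r\le2$. Every estimator defined as a ratio is projected onto $[1,2]$, and equals $1$ if its denominator vanishes.

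For a law $H$ on $[0,2]\times\{0,1\}$, let $H^0,H^1$ be its two parts and put $\overline H(t)=(H^0+H^1)(t,2]$. Define the product integrals
$$\overline F_H(t)=\prod_{u\le t}\Big(1-\frac{H^1(du)}{\overline H(u-)}\Big),\qquad \overline G_H(t)=\prod_{u\le t}\Big(1-\frac{H^0(du)}{\overline H(u-)}\Big),$$
and set
$$\Phi_\ell(H)=1-\ell\int_1^2t^{-\ell-1}\overline F_H(t)\,dt .$$
If $H$ is the law of $(Y,\delta)$ for an independent pair $(T,C)$ with $\mathbb P(C\ge2)>0$, then $\overline F_H$ is the survival function of $T$ [11], so $\Phi_\ell(H)=\mathbb E T^{-\ell}$.

Each estimator replaces $T_i^{-\ell}$ by a synthetic value $\hat b_{\ell,i}$.

### 2.1. The forecasting estimator

Identify a law $H$ with the function $(t,e)\mapsto H^e[0,t]$ in $L^2([0,3]\times\{0,1\})$. The laws then form a compact convex set $\mathcal K$, on which the norm $\|\cdot\|$ metrizes weak convergence. Let $O_i$ be the point mass at $(Y_i,\delta_i)$.

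An *expert* is a function of $(X_j)_{|j-i|\le l}$ and $(Y_j,\delta_j)_{i-l\le j<i}$, for some $l$, that is constant on dyadic cells of side $2^{-l}$ and takes values in a fixed countable dense subset of $\mathcal K$. There are countably many experts. Let $E_{p,i}$ be the forecast of expert number $p$ at time $i$, with a default value if its window leaves $\{1,\dots,n\}$.

Let $\hat H_i$ be the average of $E_{1,i},\dots,E_{n,i}$ with weights proportional to $\exp\{-n^{-1/2}\sum_{1\le j<i}\|E_{p,j}-O_j\|^2\}$. Put $\hat b_{\ell,i}=\Phi_\ell(\hat H_i)$. Given a compact set $\mathcal R\subset C(\mathcal X)$, let $r_{1,n}$ be a measurable minimizer over $\phi\in\mathcal R$ of
$$\frac1n\sum_{i=1}^n\big\{\hat b_{2,i}\,\phi(X_i)^2-2\hat b_{1,i}\,\phi(X_i)\big\}.\tag{3}$$

### 2.2. The stratified estimator

A *profile* is a sequence of real numbers $0=a_0\le a_1\le\cdots$ with $a_j/\log j\to\infty$. Define $L_a=L_a(n)$ by
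$$\Psi_a(L_a)=\log n,\qquad \Psi_a(L)=d\sum_{j\in\mathbb Z}(L-a_{|j|})_+ .$$

Fix two profiles $a,b$ and $\eta\in(0,1/4)$. Partition $\mathcal X^{\mathbb Z}$ by cutting each component of $x_j$ into $\lfloor\exp\{((1-\eta)L_a-a_{|j|})_+\}\rfloor$ equal intervals. We call the pieces $a$-cells. Since $\Psi_a$ is convex and $\Psi_a(0)=0$, there are at most $n^{1-\eta}$ of them. In particular, they involve only lags $|j|\le m:=\lceil2\log n\rceil$. Define $b$-cells likewise.

This estimator uses the indices $m<i\le n-m$. Let $\hat H_i^a$ be the empirical law of $(Y,\delta)$ over the indices whose shifted covariate path lies in the same $a$-cell as $(X_{i+j})_j$. Define $\hat H_i^b$ likewise.

For laws $H,H'$, with $0/0=0$ and $\gamma$ as in (C2) below, put
$$Q(u)=(u\vee1)^{-\ell}-\ell\int_{u\vee1}^2t^{-\ell-1}\frac{\overline F_H(t)}{\overline F_H(u)}dt,\qquad A(u)=\frac1{\overline G_{H'}(u)\vee(\gamma/2)},\quad A(0-)=1,$$
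$$\Gamma_\ell(Y,\delta;H,H')=A(Y-)\{\delta Y^{-\ell}+(1-\delta)Q(Y)\}-\int_{[0,Y)}Q\,dA .$$
Set $\hat b_{\ell,i}=\Gamma_\ell(Y_i,\delta_i;\hat H^a_i,\hat H^b_i)$. Cut $\mathcal X$ into cubes $B$ of side $1/\lceil e^{L_a+L_b}\rceil$, and define
$$r_{2,n}(x)=\sum_{i:X_i\in B}\hat b_{1,i}\Big/\sum_{i:X_i\in B}\hat b_{2,i},\qquad x\in B .$$

### 2.3. The Markov estimator

Fix an integer $k\ge1$ and $s>0$, and put $D=(2k+1)(d+1)$. We estimate the law of one lifetime given its neighbours on both sides. From it we rebuild the joint law of all lifetimes given the covariates.

Let $I$ be the set of multiples of $2k+1$ in $[k+1,n-k]$, and put
$$W_i=\big((X_{i+j})_{|j|\le k},(T_{i+j})_{0<|j|\le k}\big),\qquad \Delta_i=\prod_{0<|j|\le k}\delta_{i+j}.$$
The vector $W_i$ is observed when $\Delta_i=1$. Cut the $D$-dimensional range of $(W_i,T_i)$ into cubes $c$ of side $g=1/\lceil n^{1/(s+D)}\rceil$. Let $P_c$ be the vector of monomials of degree less than $s$ in coordinates that rescale $c$ to the unit cube, with $P_c=0$ outside $c$. Using generalized inverses if necessary, define
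$$\hat\Sigma_c=\sum_{i\in I}\Delta_i\int_1^21_{\{t\le Y_i\}}P_cP_c^\top(W_i,t)\frac{dt}{2-t},\qquad \hat\mu=\sum_cP_c^\top\hat\Sigma_c^{-1}\sum_{i\in I}\Delta_i\delta_iP_c(W_i,Y_i),$$
$$\hat v(w,t)=\log\{\hat\mu(w,t)\vee n^{-1}\}-\int_1^{t\wedge(2-1/n)}\frac{\hat\mu(w,u)-1}{2-u}\,du .$$

For $\mathbf t\in[1,2]^n$, let $w_j(\mathbf t)$ be $W_j$ with each $T_i$ replaced by $t_i$. Let $\mathcal E_j$ denote Lebesgue integration in $t_{j+1},\dots,t_n$. For a bounded function $v$, put
$$U_j[v](\mathbf t)=(\mathcal E_j-\mathcal E_{j-1})\,v(w_j(\mathbf t),t_j),\qquad k<j\le n-k.$$
Let $\Pi_v$ be the law on $[1,2]^n$ with density proportional to $\exp\sum_jU_j[v]$. Set $\hat b_{\ell,i}=\Pi_{\hat v}(t_i^{-\ell})$.

Finally, let $\omega_i(x)$ be the weights of least squares regression on $X_1,\dots,X_n$ by piecewise polynomials of degree less than $s$, on cubes of side $1/\lceil(n/\log n)^{1/(2s+d)}\rceil$. Define
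$$r_{3,n}(x)=\sum_i\omega_i(x)\hat b_{1,i}\Big/\sum_i\omega_i(x)\hat b_{2,i}.$$

## 3. Assumptions and main results

Fix $M\ge2$, $0<\gamma<1$ and $\nu>1$. The symbol $\lesssim$ hides constants that depend only on the fixed parameters. In the proofs, $n$ is sufficiently large.

**(C1)** Condition (1) holds.

**(C2)** For every $i$, $\mathbb P(C_i\ge2\mid\mathbf X,\ C_j,\,j<i)\ge\gamma$ a.s.

**(E)** The sequence $(X_i,T_i,C_i)$ is stationary and ergodic, $\mathbb P(T_0=C_0)=0$, $X_0$ has support $\mathcal X$, and $r\in\mathcal R$.

**(M)** The sequence $(X_i,T_i,C_i)$ is stationary, and its strong mixing coefficients satisfy $\alpha(l)\le Ml^{-\nu}$.

**(D)** The function $r$ is $M$-Lipschitz. The density of $X_0$ and the conditional density of $T_0$ given $\mathbf X$ lie between $1/M$ and $M$.

**(L)** The conditional laws $F_{\mathbf x}$ of $T_0$ and $G_{\mathbf x}$ of $C_0$ given $\mathbf X=\mathbf x$ satisfy
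$$\|F_{\mathbf x}-F_{\mathbf x'}\|_{TV}\le M\sum_je^{-a_{|j|}}|x_j-x'_j|_\infty,\qquad \|G_{\mathbf x}-G_{\mathbf x'}\|_{TV}\le M\sum_je^{-b_{|j|}}|x_j-x_j'|_\infty .$$

**(K)** The sequence $(Z_i)$ is a stationary Markov chain of order $k$. Its transition density is at least $1/M$ and has Hölder norm of order $s$ at most $M$ on $(\mathcal X\times[1,2])^{k+1}$.

**Discussion of the assumptions.** For i.i.d. censoring independent of the data, (C2) is the usual condition of sufficient follow-up. Condition (L) holds when the conditional laws are Lipschitz functions of linear filters of $\mathbf X$ with the indicated coefficients; ARMA filters give linear profiles. The Hölder norm in (K) bounds the function, its derivatives of order less than $s$, and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. Condition (K) places no restriction on $\mathbf C$.

For a class $\mathcal Q$ of processes, write $R_n(\mathcal Q)=\inf_{\hat r}\sup_{\mathcal Q}\mathbb E\|\hat r-r\|_\infty$, where the infimum is over all estimators.

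**Theorem 3.1.** *Under (C1), (C2) and (E), $\|r_{1,n}-r\|_\infty\to0$ a.s.*

**Theorem 3.2.** *Let $a,b$ be profiles, and let $\mathcal P$ be the class defined by (C1), (C2), (M), (D) and (L). Then*
$$R_n(\mathcal P)=\exp\{-(1+o(1))(L_a+L_b)\}=n^{-o(1)} .$$
*The maximal risk of $r_{2,n}$ is at most $\exp\{-(1-\eta+o(1))(L_a+L_b)\}$.*

*The formula for $R_n$ is unchanged if we also require that $X_0$ be uniform, that the density of $Z_0$ have derivatives up to order three bounded by $M$ on $\mathcal X\times[1,2]$, and that every pair $(Z_0,Z_j)$, $j\neq0$, have density at most $M$.*

For linear profiles, written $a_j=aj$ and $b_j=bj$, we have $\Psi_a(L)\sim dL^2/a$, which gives (2). The last assertion shows that density conditions of the kind imposed in [17] do not improve the rate.

**Theorem 3.3.** *Let $\mathcal M$ be the class defined by (C1), (C2) and (K).*

*(a) We have*
$$\sup_{\mathcal M}\mathbb E\|r_{3,n}-r\|_\infty\lesssim\Big(\frac{\log n}n\Big)^{s/(2s+d)}+n^{-s/(s+D)}\log^3n .$$
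*If $s>2k(d+1)+1$, then $R_n(\mathcal M)\asymp(\log n/n)^{s/(2s+d)}$.*

*(b) For every $\eta>0$, $R_n(\mathcal M)\gtrsim n^{-(1+\eta)s/((k+1)d)}$. Hence the rate $(\log n/n)^{s/(2s+d)}$ is unattainable when $s<kd/2$.*

*Remark 3.1.* **(Complete data.)** If the lifetimes are observed, Lemma 5.3 shows that a histogram of side $h$ has risk $\lesssim h+(nh^{3d})^{-1/2}$ over $\mathcal P$, which gives a polynomial rate. The loss in Theorem 3.2 is therefore caused by the censoring.

## 4. A worked example

The following notation is also used in the lower bounds. Put $\psi(t)=2t-3$, $\gamma'=(1-\gamma)/2$ and $\bar\pi=1-\gamma'$. Let $G^\pi$ be the mixture of the uniform laws on $[2,3]$ and $[0,1]$ with weights $\pi$ and $1-\pi$. A lifetime with density $1+\theta\psi$ on $[1,2]$, $|\theta|\le1$, has relative error predictor
$$\varrho(\theta)=\frac{\log2+\theta(2-3\log2)}{1/2+\theta(2\log2-3/2)},\qquad \varrho'(\theta)\ge1-2\log^22>0. \tag{4}$$

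Let the $X_i$ be i.i.d. uniform on $[0,1]$, and put $V_i=2X_i-1$. Given $\mathbf X$ and the earlier lifetimes, let $T_i$ have density
$$1+\tfrac14\{\psi(T_{i-1})+V_{i-1}\}\psi(t).$$
Then $(Z_i)$ is a first-order Markov chain with a positive polynomial transition density. Since $\int_1^2\psi^2=1/3$, the density of $T_i$ given $\mathbf X$ is $1+\theta_i\psi$, where $\theta_i=3\sum_{j\ge1}12^{-j}V_{i-j}$. Thus $r\equiv\varrho(0)$.

Given $\mathbf X$, draw the $C_i$ independently of each other and of $\mathbf T$ from $G^{\pi_i}$, with $\pi_i=\bar\pi+\gamma'\theta_i$. Then (C1) and (C2) hold.

Condition on $\mathcal W=\sigma(X_{-l},\dots,X_l)$, as Beran's method with $l$ lags would. All observed censoring occurs before time $1$, so the product-limit law is that of the uncensored lifetimes. Its density is $1+\theta^*\psi$, where
$$\theta^*=\mathbb E[\theta_0\mid\mathcal W]+\frac{\gamma'\operatorname{Var}(\theta_0\mid\mathcal W)}{\mathbb E[\pi_0\mid\mathcal W]},\qquad\operatorname{Var}(\theta_0\mid\mathcal W)=\frac3{143}\,144^{-l}.$$
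Hence $\mathbb E[\theta^*\mid X_0]>0$. By (4), the target of this method exceeds $r$ for every fixed $l$. The estimator of [17] has the same target as the case $l=0$. By Theorem 3.3 with $s$ large, $r_{3,n}$ has risk $O(n^{-1/2+\epsilon})$ here for any prescribed $\epsilon>0$.

## Conclusion

In the settings above, replacing independent censoring by (1) preserves consistency. The attainable rate depends on the form of the serial dependence: it is subpolynomial over the mixing class and classical over sufficiently smooth Markov chains. Theorem 3.2 determines only the logarithm of the risk to first order. The exact smoothness threshold in Theorem 3.3, which lies between $kd/2$ and $2k(d+1)+1$, remains open, as does adaptation to the parameters of the classes.

## 5. Auxiliary results and proofs

The lemmas of this section are proved in the Appendix. Put $\mathcal G_i=\sigma(\mathbf X,(Y_j,\delta_j)_{j<i})$.

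**Lemma 5.1.** *Under (C1) and (C2), $T_i$ and $C_i$ are independent given $\mathcal G_i$, and $\mathbb P(C_i\ge2\mid\mathcal G_i)\ge\gamma$.*

**Lemma 5.2.** *(i) Let $H$ be the observed law of an independent pair with $T\in[1,2]$, $\mathbb P(C\ge2)\ge\gamma$ and $\mathbb P(T=C)=0$. Then $\Phi_\ell:\mathcal K\to[1/4,1]$ is continuous at $H$.*

*(ii) Let $H,H'\in\mathcal K$ and $d_K(H,H')=\max_e\sup_t|H^e[0,t]-H'^e[0,t]|$. If $\overline H(t_1)\ge c>0$, then on $[0,t_1]$*
$$|\overline F_H-\overline F_{H'}|+|\overline G_H-\overline G_{H'}|\lesssim c^{-2}d_K(H,H').$$

**Lemma 5.3.** *Let $(V_i)$ be stationary with mixing coefficients $\alpha_V$, let $B_1,\dots,B_N$ partition its state space, and let $|\phi|\le1$. Then*
$$\sum_{p=1}^N\mathbb E\Big|\frac1n\sum_{i=1}^n(\phi1_{B_p})(V_i)-\mathbb E(\phi1_{B_p})(V_0)\Big|\le\Big\{\frac Nn\Big(1+8\sum_{l\ge1}\alpha_V(l)\Big)\Big\}^{1/2}.$$

Let $H_i^a$ be the true law of $(Y_i,\delta_i)$ given the $a$-cell of $(X_{i+j})_j$. Define $H_i^b$ likewise, and put $b^*_{\ell,i}=\Gamma_\ell(Y_i,\delta_i;H^a_i,H_i^b)$. In the distance $\sum_je^{-a_{|j|}}|x_j-x'_j|_\infty$, an $a$-cell has diameter at most
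$$\epsilon_a=2\sum_j\min\{e^{-a_{|j|}},e^{-(1-\eta)L_a}\}.$$
Define $\epsilon_b$ in the same way.

**Lemma 5.4.** *Over $\mathcal P$, $\big|\mathbb E[b^*_{\ell,0}-T_0^{-\ell}\mid\mathbf X]\big|\lesssim\epsilon_a\epsilon_b\log(1/\epsilon_a)$ a.s.*

**Lemma 5.5.** *For every integer $J$ there is a random triple $(\zeta,\xi,\sigma)\in[1,1+\gamma']\times\{\pm1\}^2$ with the following properties. The sign $\xi$ is fair and independent of $(\zeta,\sigma)$, and $\mathbb E[\sigma/\zeta]\ne0$. Every polynomial in $(\zeta,\xi,\sigma)$ of degree at most $J$ in $\zeta$ keeps its expectation when $\sigma$ is replaced by $-\sigma$.*

*Proof of Theorem 3.1.* Let $H_i=\mathbb E[O_i\mid\mathcal G_i]$, chosen as the shift of $H_0$. The forecast $\hat H_i$ is $\mathcal G_i$-measurable, and
$$\|\hat H_i-O_i\|^2-\|H_i-O_i\|^2=\|\hat H_i-H_i\|^2+2\langle\hat H_i-H_i,H_i-O_i\rangle .$$
For each $n$, the last terms are bounded martingale differences. Their average tends to zero a.s., by Azuma's inequality and the Borel–Cantelli lemma.

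For a convex loss with values in $[0,1]$, exponential weighting of $N$ experts with parameter $\lambda$ has cumulative loss at most that of the best expert plus $\lambda^{-1}\log N+n\lambda/8$ [6, Theorem 2.2]. Here the excess is $O(\sqrt n\log n)$. Applying the ergodic theorem to each expert, with its window unrestricted, gives
$$\limsup_n\frac1n\sum_{i=1}^n\|\hat H_i-H_i\|^2\le\inf_p\mathbb E\|E_{p,0}-H_0\|^2=0\quad\text{a.s.}$$
The infimum vanishes by martingale convergence, since the dyadic cells generate $\mathcal G_0$.

Let $o_\epsilon(H)$ be the oscillation of $\Phi_\ell$ on the open ball of radius $\epsilon$ about $H$. Then
$$|\hat b_{\ell,i}-\Phi_\ell(H_i)|\le o_\epsilon(H_i)+\epsilon^{-2}\|\hat H_i-H_i\|^2 .$$
By Lemmas 5.1 and 5.2(i), $\mathbb E\,o_\epsilon(H_0)\to0$ as $\epsilon\to0$. Hence $n^{-1}\sum_i|\hat b_{\ell,i}-\Phi_\ell(H_i)|\to0$ a.s.

Lemma 5.1 also gives $\Phi_\ell(H_i)=\mathbb E[T_i^{-\ell}\mid\mathcal G_i]$. The criterion (3) therefore converges a.s. to
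$$\mathbb E[m_2(X_0)(\phi-r)^2(X_0)]-\mathbb E[m_2(X_0)r^2(X_0)].$$
The criteria are uniformly Lipschitz on the compact set $\mathcal R$, so the convergence is uniform. Since $m_2\ge1/4$ and $X_0$ has full support, $r$ is the unique minimizer of the limit. Thus $r_{1,n}\to r$ in $C(\mathcal X)$. □

*Proof of Theorem 3.2.* All $a_j$ are finite, so $\Psi_a(L)/L\to\infty$. Since $a_j/\log j\to\infty$, we also have $\Psi_a(L)=e^{o(L)}$, and $\sum_je^{-ca_j}<\infty$ for every $c>0$. Consequently
$$L_a=o(\log n),\qquad\log\log n=o(L_a),\qquad\epsilon_a=e^{-(1-\eta+o(1))L_a},\tag{5}$$
where the last relation uses $\min(x,y)\le x^cy^{1-c}$. The same relations hold for $b$.

**Upper bound.** Let $h=1/\lceil e^{L_a+L_b}\rceil=n^{-o(1)}$, and write $\mathbb P_n$ for the average over $m<i\le n-m$. We apply Lemma 5.3 to $V_i=((X_{i+j})_{|j|\le m},Y_i,\delta_i)$, whose mixing coefficients have sum $O(\log n)$.

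Within each $a$-cell, divide $[0,2]$ into $O(n^{\eta/3})$ intervals, each a singleton or of conditional probability at most $n^{-\eta/3}$ for $Y_0$. Split further according to $\delta_0$. This partition has $O(n^{1-2\eta/3})$ pieces. By monotonicity of distribution functions, $\mathbb P_nd_K(\hat H_i^a,H_i^a)$ is at most a constant times the sum of $n^{-\eta/3}$ and the total absolute error of the empirical frequencies of these pieces. Thus
$$\mathbb E\,\mathbb P_nd_i\lesssim n^{-\eta/4},\qquad d_i:=d_K(\hat H_i^a,H_i^a)+d_K(\hat H^b_i,H_i^b).$$

Put $\epsilon=h^{d+1}$. For a true cell law $H$, (C2) and (D) give $\overline F_H\ge\overline H\gtrsim\epsilon$ on $[0,2-\epsilon]$. By Lemma 5.2(ii), the estimated and true functions $Q$ and $A$ differ there by $O(\epsilon+\epsilon^{-3}d_i)$. Both versions of $A$ are bounded and monotone. So is the true $Q$, being a conditional mean of $t^{-\ell}$ given $t>u$. Integration by parts gives
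$$|\hat b_{\ell,i}-b^*_{\ell,i}|\lesssim\epsilon+\epsilon^{-3}d_i+1_{\{Y_i>2-\epsilon\}}.$$

Now $\mathbb P(Y_0>2-\epsilon)\le M\epsilon$ and $\mathbb P(X_0\in B)\ge h^d/M$. Lemmas 5.3 and 5.4 therefore yield
$$\mathbb E\max_B\Big|\frac{\mathbb P_n(1_B(X_i)\hat b_{\ell,i})}{\mathbb P(X_0\in B)}-\mathbb E[T_0^{-\ell}\mid X_0\in B]\Big|\lesssim\epsilon_a\epsilon_b\log\frac1{\epsilon_a}+h^{-d}\Big\{\epsilon+\frac{n^{-\eta/4}}{\epsilon^3}+\sqrt{\frac{\log n}{nh^d}}\Big\}.$$
The second term is $O(h)$. The ratio of the two conditional means is a weighted average of $r$ over $B$, hence within $O(h)$ of $r(x)$, and its denominator is at least $1/4$. With (5), this proves the bound for $r_{2,n}$.

**Lower bound.** We use the method of two fuzzy hypotheses [27, Section 2.7.4]. Suppose that two priors give laws of the data at total variation distance $o(1)$. Suppose also that, with probability tending to one, they put $r(x^*)$ in two half-lines at distance $\Delta$. Then $R_n\gtrsim\Delta$.

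*Step 1: a label that both mechanisms can read.* Consider $y=(y_j)_{0<|j|\le m}$ with $y_j\in\mathcal X$, and put
$$n_j^a=\big\lceil((1+4\eta)L_a-a_{|j|})_+/\log2\big\rceil .$$
Let $\mathcal D_a$ consist of the first $n_j^a$ binary digits of each component of each $y_j$. Define $\mathcal D_b$ likewise. By (5), each site $j$ carries $o(\log n)$ of these digits. Moreover,
$$|\mathcal D_a|,\ |\mathcal D_b|\ge(1+3\eta)\log_2n .$$
Indeed, either all $2m$ sites carry a digit, or convexity gives $|\mathcal D_a|\log2\ge\Psi_a((1+4\eta)L_a)-2dL_a\ge(1+4\eta-o(1))\log n$.

The leading digits of the first components of $y_1,y_2,y_3$ belong to both sets. Let $\iota(y)=\pm1$ be their parity, and let $\mathcal D_0$ be the set of the remaining common digits. Put $l=(\lceil(1+\eta)\log_2n\rceil-|\mathcal D_0|)_+$.

Choose an $\mathbb F_2$-linear map $\mathsf h_a$ from the digits in $\mathcal D_a\setminus\mathcal D_b$ to $\mathbb F_2^l$ that remains onto when the digits at any two sites are frozen. This is trivial if $l=0$. Otherwise, a random matrix fails with probability at most
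$$(2m)^2\,2^{\,l-|\mathcal D_a\setminus\mathcal D_b|+o(\log n)}\le n^{-2\eta+o(1)},$$
so such a map exists. Choose $\mathsf h_b$ on $\mathcal D_b\setminus\mathcal D_a$ likewise. Let $\kappa_a$ consist of $\mathsf h_a$ and the digits in $\mathcal D_0$, and define $\kappa_b$ similarly.

Let $\lambda$ be Lebesgue measure conditioned on $\mathsf h_a=\mathsf h_b$. Under $\lambda$, the common label $\kappa=\kappa_a=\kappa_b$ is uniform on $N\ge n^{1+\eta}$ values. Any two of the $y_j$ are independent and uniform.

Define
$$w_a(y)=1\wedge\Big\{32dm\min 2^{n_j^a}\operatorname{dist}\big(y_{j}^{(p)},2^{-n_j^a}\mathbb Z\big)\Big\},$$
where the minimum is over all components $p$ and all sites with $n_j^a\ge1$. Define $w_b$ likewise. A union bound gives $\lambda(w_a=w_b=1)\ge3/4$. Flipping any one of the three parity digits reverses $\iota$ and preserves $\lambda,\kappa,w_a,w_b$.

*Step 2: the process.* Take i.i.d. Bernoulli variables $B_i$ with mean $p_n'=m^{-\nu-2}$. Call $i$ a *marker* if $B_i=1$ and $B_j=0$ for $0<|j-i|\le2m$. This has probability $p_n\sim p'_n$.

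Put $\mathcal X_1=[0,p_n]\times[0,1]^{d-1}$ and $\mathcal X_0=\mathcal X\setminus\mathcal X_1$. Identify $x_j\in\mathcal X_0$ with $y_j\in\mathcal X$ by stretching the first component affinely. Let $\chi(x)=\chi_0(x^{(1)}/p_n)$, where $\chi_0$ is smooth, is supported in $(0,1)$, and satisfies $0\le\chi_0\le\chi_0(1/2)=1$.

The parameters are triples $(\zeta_\kappa,\xi_\kappa,\sigma_\kappa)\in[1,1+\gamma']\times\{\pm1\}^2$, one for each label. Put $u_a=e^{-(1+5\eta)L_a}$ and $u_b=e^{-(1+5\eta)L_b}$. Independently at each marker $i$, draw $X_i=x$ and its $2m$ neighbours, represented by $y$, from the density
$$1+\iota(y)\{\zeta_\kappa-1+u_b\chi(x)w_b(y)\xi_\kappa\}\tag{6}$$
with respect to $\mathrm{Unif}(\mathcal X_1)\otimes\lambda$. These windows are disjoint. All other covariates are independent and uniform on $\mathcal X_0$.

For a path $\mathbf x$, put
$$\vartheta_a(\mathbf x)=u_a\chi(x_0)w_a1_{\{\iota=1\}}\frac{\xi_{\kappa_a}\sigma_{\kappa_a}}{\zeta_{\kappa_a}},\qquad\vartheta_b(\mathbf x)=u_b\chi(x_0)w_b1_{\{\iota=1\}}\frac{\xi_{\kappa_b}}{\zeta_{\kappa_b}} .$$
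We set $\vartheta_a=0$ if $x_j\in\mathcal X_1$ at a site with $n_j^a\ge1$, and similarly for $\vartheta_b$. Given $\mathbf X$, draw all lifetimes and censoring times independently. Here $F_{\mathbf x}$ has density $1+\vartheta_a\psi$, and $G_{\mathbf x}=G^\pi$ with $\pi=\bar\pi/(1+\vartheta_b)$.

*Step 3: membership in the class.* Conditions (C1) and (C2), and the bounds on the density of $F_{\mathbf x}$, hold for large $n$.

The function $\vartheta_a$ is continuous, because $w_a$ vanishes wherever $\iota$ or $\kappa_a$ changes. Its Lipschitz constant is $O(u_a/p_n)$ in $x_0$. In $x_j$ it is $O(u_am2^{n_j^a})$ if $n_j^a\ge1$, and zero otherwise. By (5), these constants are $o(1)e^{-a_{|j|}}$, uniformly in $j$. The same argument applies to $\vartheta_b$, so (L) holds.

Each triple $(X_i,T_i,C_i)$ is a function of i.i.d. innovations within distance $3m$ of $i$. Hence $\alpha(j)=0$ for $j>6m$. Compute the variables at times $i\le0$ with all $B_j$, $j\ge1$, set to zero, and those at times $i\ge1$ with all $B_j$, $j\le0$, set to zero. The two resulting sequences are independent. They equal the true ones unless $B_j=1$ for some $|j|\le3m$. Thus $\alpha(j)\le3(6m+1)p'_n\le(6m)^{-\nu}$ for all $j\ge1$, and (M) holds.

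For any two sites, one parity digit lies at neither of them. Flipping it shows that (6) has the same two-site marginals as $\mathrm{Unif}(\mathcal X_1)\otimes\lambda$. Given the markers, any two covariates are therefore independent and uniform on their sets $\mathcal X_0$ or $\mathcal X_1$. Two given indices are both markers with probability at most $p_n'^2$. So $X_0$ is uniform, and each pair $(Z_0,Z_j)$ has density at most $1+o(1)$.

The density of $Z_0$ is $1+\theta(x)\psi(t)$, where
$$\theta(x)=u_a\chi(x)\int_{\iota=1}w_a\xi_\kappa\sigma_\kappa\,d\lambda+u_au_b\chi(x)^2\int_{\iota=1}w_aw_b\frac{\sigma_\kappa}{\zeta_\kappa}\,d\lambda .\tag{7}$$
The derivatives of $\theta$ of any fixed order $j$ are $O(u_ap_n^{-j})=o(1)$. Since $r=\varrho\circ\theta$, condition (D) and the additional requirements of the theorem hold.

*Step 4: the two priors.* Fix $J>1/\eta$. Under the first prior, the parameters are independent copies of the triple in Lemma 5.5. Under the second, every $\sigma_\kappa$ is reversed.

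At most $n$ marker windows meet $\{1,\dots,n\}$. The data can therefore be generated, without knowing the parameters, from $n$ independent copies of $(x,y,Y)$ at a marker. On $\{\iota=1\}$, one copy has density
$$\bar\pi\{\zeta_\kappa+u_a\chi w_a\xi_\kappa\sigma_\kappa\psi(Y)\}\quad(1\le Y\le2),\qquad(1-\bar\pi)\zeta_\kappa+u_b\chi w_b\xi_\kappa\quad(0\le Y<1).$$
On $\{\iota=-1\}$, the density is (6) multiplied by $\bar\pi$ or $1-\bar\pi$. Every case is affine in $\zeta_\kappa$.

By Lemma 5.5, the two mixture densities agree whenever no label occurs more than $J$ times. Labels are uniform under every parameter, so the exceptional event has probability at most $n^{J+1}N^{-J}\to0$.

Choose $x^*$ with $\chi(x^*)=1$. By (7), $\theta(x^*)$ is a sum of $N$ independent terms of size $O(u_a/N)$. Its standard deviation is $O(u_aN^{-1/2})=o(u_au_b)$. Its two prior means are opposite and have absolute value at least $\frac38u_au_b|\mathbb E[\sigma/\zeta]|$. By (4),
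$$R_n(\mathcal P)\gtrsim u_au_b=e^{-(1+5\eta)(L_a+L_b)}.$$
Since $\eta$ is arbitrary in both bounds, the theorem follows. □

**Lemma 5.6.** *Let $U_j,V_j$, $1\le j\le n$, be functions on $[1,2]^n$ that are bounded by $K$ and depend only on the coordinates $t_{j-k},\dots,t_j$. Let $\Pi^U$ have density proportional to $\exp\sum_jU_j$. With constants and $\rho<1$ depending only on $K$ and $k$,*
$$|\operatorname{Cov}_{\Pi^U}(t_i^{-\ell},V_j)|\lesssim\rho^{|i-j|}\|V_j\|_{L^1(d\mathbf t)},\tag{8}$$
$$|(\Pi^{U+V}-\Pi^U)(t_i^{-\ell})|\lesssim\sum_j\rho^{|i-j|}\|V_j\|_\infty,\tag{9}$$
$$\Big|(\Pi^{U+V}-\Pi^U)(t_i^{-\ell})-\sum_j\operatorname{Cov}_{\Pi^U}(t_i^{-\ell},V_j)\Big|\lesssim\max_j\|V_j\|^2_\infty .\tag{10}$$

For the next lemma, assume (C1), (C2) and (K). Let $q(w,\cdot)$ be the density of $T_i$ given $W_i=w$, and let $h$ be the side of the cubes defining $\omega_i$. Put
$$v=\log q,\qquad\mathcal F=\sigma(\mathbf X,\mathbf C,(T_j)_{j\notin I}),\qquad b_{\ell,i}=\mathbb E[T_i^{-\ell}\mid X_1,\dots,X_n],$$
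$$\beta_n=\sqrt{\frac{\log n}{ng^D}},\qquad\tau_i=1+\log\frac1{2-T_i},\qquad D_0=(2k+1)d.$$
Write $w\approx w'$ if these points lie in the same cube of side $g$. Write $i\approx j$ if the covariate parts of $W_i$ and $W_j$ do.

**Lemma 5.7.** *There is an event $\Omega\in\mathcal F$ with $\mathbb P(\Omega^c)\lesssim1/n$ such that the following hold.*

*(i) On $\Omega$, $\max_i|\omega_i(x)|\lesssim(nh^d)^{-1}$ and $\sum_i|\omega_i(x)|\lesssim1$ for all $x$. Each class of the relation $i\approx j$ has $O(ng^{D_0})$ elements.*

*(ii) On $\Omega$ there are random functions $\Xi_i$, $i\in I$, independent and centred given $\mathcal F$, with*
$$\int_1^2|\Xi_i(w,t)|\,dt\lesssim\frac{\tau_i1_{\{w\approx W_i\}}}{ng^{D-1}} .$$
*With conditional probability $1-O(1/n)$,*
$$\|\hat v-v\|_\infty\lesssim\beta_n\log n,\qquad\Big\|\hat v-v-\sum_{i\in I}\Xi_i\Big\|_\infty\lesssim\beta_n^2\log n .$$

*(iii) $\mathbb E\big[1_\Omega\|\sum_i\omega_ib_{\ell,i}-m_\ell\|_\infty\big]\lesssim h^s$.*

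*Proof of Theorem 3.3.* **(a)** Let $\mathcal H(\mathbf t)$ be the log-density of $(Z_1,\dots,Z_n)$, with the covariates fixed at their observed values. We have
$$\mathcal H=\mathcal E_0\mathcal H+\sum_{j=1}^n(\mathcal E_j-\mathcal E_{j-1})\mathcal H .$$
For $k<j\le n-k$, the function $\mathcal H(\mathbf t)-v(w_j(\mathbf t),t_j)$ does not depend on $t_j$. The $j$th summand is therefore $U_j[v]$. The other $2k$ summands are bounded and have the form required in Lemma 5.6. By (9), $|\Pi_v(t_i^{-\ell})-b_{\ell,i}|\lesssim\rho^i+\rho^{n-i}$.

Apply (8) and (10) with $V_j=U_j[\hat v-v]$, and use Lemma 5.7. Outside an event of probability $O(1/n)$, uniformly in $x$,
$$\sum_i\omega_i(x)(\hat b_{\ell,i}-b_{\ell,i})=\sum_{p\in I}\Theta_p(x)+O\Big(\beta_n^2\log^2n+\frac1{nh^d}\Big),\tag{11}$$
where
$$\Theta_p(x)=\sum_{i,j}\omega_i(x)\operatorname{Cov}_{\Pi_v}\big(t_i^{-\ell},U_j[\Xi_p]\big).$$
The weights $\omega_i$ and the law $\Pi_v$ depend only on the covariates. Hence the $\Theta_p(x)$ are independent and centred given $\mathcal F$.

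Integrating the bound of Lemma 5.7(ii) over the $2k$ neighbouring lifetimes gives
$$\|U_j[\Xi_p]\|_{L^1}\lesssim\frac{\tau_p1_{\{j\approx p\}}}{ng^{D_0}}.$$
So, by (8),
$$|\Theta_p(x)|\lesssim\tau_pc_p,\qquad c_p=\frac1{ng^{D_0}}\sum_{j\approx p}\sum_i|\omega_i(x)|\rho^{|i-j|}.$$
Lemma 5.7(i) gives $\max_pc_p\lesssim(nh^d)^{-1}$ and $\sum_pc_p\lesssim1$. Given $\mathcal F$, each $T_p$ has a bounded density, so $\tau_p$ has an exponential tail. By Bernstein's inequality, with conditional probability $1-O(n^{-2})$,
$$\Big|\sum_p\Theta_p(x)\Big|\lesssim\sqrt{\frac{\log n}{nh^d}}\asymp h^s .$$
On each cube of side $h$, this sum is a polynomial of fixed degree. Its supremum there is bounded by a constant times its maximum on a grid of fixed size. A union bound therefore makes the estimate uniform in $x$.

Combine (11) with Lemma 5.7(iii) and the relation $\beta_n^2\asymp n^{-s/(s+D)}\log n$. Since $m_2\ge1/4$ and $r_{3,n}$ is bounded, the risk bound follows. Its second term is negligible when $s>D-d=2k(d+1)+1$.

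The matching lower bound is Stone's argument [26]. Take uncensored i.i.d. data with density $1+\theta(x)\psi(t)$, where $\theta$ is one of $h^{-d}$ disjoint smooth bumps of width $h$ and height $ch^s$. Their Kullback–Leibler divergences are $O(c^2\log n)$. For small $c$, Fano's inequality and (4) give $R_n(\mathcal M)\gtrsim h^s$.

**(b)** Let the covariates be i.i.d. uniform. Cut $\mathcal X^{k+1}$ into $N\asymp n^{1+\eta}$ cubes of side $\epsilon$. On each cube, let $w$ be the product of $\chi_0$ over the rescaled coordinates. Let $\kappa$ label the cube containing $(X_{i-k},\dots,X_i)$.

Given $\mathbf X$, draw all variables independently, with $T_i$ of density $1+c\epsilon^sw\,\sigma_\kappa\psi/\zeta_\kappa$ and $C_i\sim G^{\bar\pi\zeta_\kappa}$. For small $c$, this process belongs to $\mathcal M$. Given the covariates, each likelihood factor is
$$\bar\pi\{\zeta_\kappa+c\epsilon^sw\sigma_\kappa\psi(Y_i)\}\qquad\text{or}\qquad1-\bar\pi\zeta_\kappa .$$
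Within each residue class of indices modulo $k+1$, the labels are independent and uniform. Hence, with probability tending to one, no label occurs more than $J=(k+1)\lceil2/\eta\rceil$ times. As in Step 4, the two priors of Lemma 5.5 give laws at total variation distance $o(1)$.

At the centre $x^*$ of a grid cube of $\mathcal X$, we have $r(x^*)=\varrho(\theta)$, where $\theta$ is a positive constant times $\epsilon^s$ times the average of $\epsilon^{-kd}$ independent copies of $\pm\sigma/\zeta$. The law of large numbers and (4) give $R_n(\mathcal M)\gtrsim\epsilon^s$. □

## Appendix

*Proof of Lemma 5.1.* Suppose that $\mathbf T$ and $\mathbf C$ are independent given a $\sigma$-field $\mathcal G$. On $\{\delta_j=1\}$, conditioning further on $(Y_j,\delta_j)$ amounts to conditioning first on $T_j=t$ and then on $C_j\ge t$. Each step concerns only one sequence, so it preserves conditional independence. On $\{\delta_j=0\}$, condition first on $C_j=c$ and then on $T_j>c$.

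Starting from $\sigma(\mathbf X)$, induction gives independence given $\mathbf X$ and $(Y_j,\delta_j)_{i-l\le j<i}$. Martingale convergence allows $l\to\infty$.

Finally, (C1) allows $\mathbf T$ to be added to the conditioning in (C2), and the resulting $\sigma$-field contains $\mathcal G_i$. □

*Proof of Lemma 5.2.* (i) For any law and $u\in(t',t]$, the quantity $\overline H(u-)-H^1[u,t]$ lies between $\overline H(t)$ and $\overline H(t)+H^0(t',t]$. For $c>0$, the product integral of $1-H^1(du)/(c+H^1[u,t])$ over $(t',t]$ equals $c/(c+H^1(t',t])$. Therefore
$$\frac{\overline H(t)}{\overline H(t)+H^1(t',t]}\le\frac{\overline F_H(t)}{\overline F_H(t')}\le\frac{\overline H(t)+H^0(t',t]}{\overline H(t')} .\tag{12}$$
The two bounds differ by at most $H^0(t',t]H^1(t',t]/\overline H(t)^2$.

Let $H_n\to H$, with $H$ as in the statement, and let $\tau$ be the right endpoint of $T$. Take $t<\tau$ that is not an atom of $Y$; then $\overline H(t)>0$. Multiply (12) over a partition of $(-1,t]$ whose endpoints are not atoms. For a fixed partition, the bounds for $H_n$ converge to those for $H$. Their gap tends to zero with the mesh, because $H^0$ and $H^1$ have no common atom. Thus $\overline F_{H_n}(t)\to\overline F_H(t)$.

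For $t>\tau$ and a non-atom $t'<\tau$, the upper bound in (12) gives $\limsup_n\overline F_{H_n}(t)\le H^0(t',\tau)/\gamma$. This tends to zero as $t'\uparrow\tau$. Dominated convergence proves (i).

(ii) We may assume that $d_K(H,H')\le c/4$, so that $\overline{H'}\ge c/2$ on $[0,t_1]$. Integration by parts shows that corresponding cumulative hazards $\Lambda,\Lambda'$ differ there by $O(c^{-2}d_K)$. Their product integrals $S,S'$ satisfy Duhamel's equation [11]:
$$S(t)-S'(t)=\int_{[0,t]}S(u-)\frac{S'(t)}{S'(u)}\,d(\Lambda'-\Lambda)(u).\tag{13}$$
The integrand is a product of two monotone functions with values in $[0,1]$. Another integration by parts completes the proof. □

*Proof of Lemma 5.3.* Let $\phi_\sigma=\sum_p\sigma_p\phi1_{B_p}$, with independent fair signs $\sigma_p$. The sum of the variances of the $N$ averages equals the mean over the signs of $\operatorname{Var}(n^{-1}\sum_i\phi_\sigma(V_i))$. Since $|\phi_\sigma|\le1$, the covariance at lag $l$ is at most $4\alpha_V(l)$ in absolute value. Now apply the Cauchy–Schwarz inequality. □

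*Proof of Lemma 5.4.* Fix $\mathbf X=\mathbf x$. Let $Q,A$ be formed from the true cell laws, and put $S=\overline G_{\mathbf x}A$. Then $S(0-)=1$ and $dS=\overline G_{\mathbf x}\,dA-A(\cdot-)\,dG_{\mathbf x}$. By (C1),
$$\mathbb E[b^*_{\ell,0}\mid\mathbf x,T_0]=T_0^{-\ell}S(T_0-)-\int_{[0,T_0)}Q\,dS .$$
Consequently
$$\mathbb E[b^*_{\ell,0}-T_0^{-\ell}\mid\mathbf x]=\int_{[0,2)}\mathbb E\big[(T_0^{-\ell}-Q(u))1_{\{T_0>u\}}\mid\mathbf x\big]\,dS(u).\tag{14}$$
The integrand would vanish if $T_0$ had survival function $\overline F^*=\overline F_{H_0^a}$. It is therefore $O(\|\overline F_{\mathbf x}-\overline F^*\|_\infty)$.

Let $\mathbb E_a$ average $\mathbf X$ over the $a$-cell of $\mathbf x$, and let $f_{\mathbf x}$ be the density of $F_{\mathbf x}$. The hazard rate of $F^*$ is
$$\lambda^*=\frac{\mathbb E_a[\overline G_{\mathbf X}f_{\mathbf X}]}{\mathbb E_a[\overline G_{\mathbf X}\overline F_{\mathbf X}]}.$$
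On $[1,2)$ we have $\overline G_{\mathbf X}\ge\gamma$ and $\overline F_{\mathbf X}(u)\asymp2-u$. Hence (L) gives
$$|\overline F_{\mathbf x}\lambda^*-f_{\mathbf x}|(u)\lesssim\mathbb E_a|f_{\mathbf X}-f_{\mathbf x}|(u)+\min\Big\{1,\frac{\epsilon_a}{2-u}\Big\}.$$
By (13), $\|\overline F_{\mathbf x}-\overline F^*\|_\infty\lesssim\epsilon_a\log(1/\epsilon_a)$.

Similarly, $\overline G^*=\overline G_{H^b_0}$ has hazard measure
$$\Lambda^*(du)=\frac{\mathbb E_b[w_{\mathbf X}(u)G_{\mathbf X}(du)]}{\mathbb E_b[w_{\mathbf X}(u)\overline G_{\mathbf X}(u-)]},\qquad w_{\mathbf X}=\frac{\overline F_{\mathbf X}}{\mathbb E_b\overline F_{\mathbf X}}\le M^2 .$$
The numerator is within $O(\epsilon_b)$ of $G_{\mathbf x}$ in total variation on $[0,2)$. The denominator is at least $\gamma$ and is within $O(\epsilon_b)$ of $\overline G_{\mathbf x}(u-)$. So $\Lambda^*$ is within $O(\epsilon_b)$, in total variation, of the hazard measure $\Lambda_{\mathbf x}$ of $G_{\mathbf x}$.

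By (13), $\overline G^*\ge\gamma/2$ on $[0,2)$, and thus $A=1/\overline G^*$. It follows that
$$dS=\frac{\overline G_{\mathbf x}(u-)}{\overline G^*(u)}\,d(\Lambda^*-\Lambda_{\mathbf x})$$
has total variation $O(\epsilon_b)$. Substitution in (14) proves the lemma. □

*Proof of Lemma 5.5.* Let $K$ be binomial with parameters $J+1$ and $1/2$. Put $\zeta=1+\gamma'K/(J+1)$ and $\sigma=(-1)^K$. Then $\mathbb E[\sigma\phi(\zeta)]$ is a nonzero multiple of a finite difference of $\phi$ of order $J+1$. It vanishes for polynomials of degree at most $J$. It does not vanish for $\phi(z)=1/z$, whose derivative of order $J+1$ has constant sign. Terms that are even in $\sigma$ are unaffected by its reversal. □

*Proof of Lemma 5.6.* Under $\Pi^U$, the coordinates form an inhomogeneous Markov chain of order $k$ in either direction. A block of at most $k+1$ consecutive coordinates appears in at most $2k+1$ potentials. Its conditional density, given any set of other coordinates, therefore lies between two positive constants.

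Couple two copies in successive blocks of length $k$. Each attempt succeeds with probability bounded below. If $f$ and $f'$ depend on coordinates on opposite sides of a gap of length $l$, this gives
$$|\operatorname{Cov}(f,f')|\lesssim\rho^l\,\Pi^U(|f|)\,\|f'\|_\infty .$$
Together with the bound on block densities, this proves (8).

The derivative of $\theta\mapsto\Pi^{U+\theta V}(t_i^{-\ell})$ is the sum over $j$ of the covariances with $V_j$. This gives (9). The second derivative is the sum over $j,j'$ of the third joint cumulants of $t_i^{-\ell},V_j,V_{j'}$. Such a cumulant is the covariance of any one variable with the product of the other two, centred. Splitting at the larger gap bounds it by a constant times
$$\rho^{\operatorname{diam}\{i,j,j'\}/2}\|V_j\|_\infty\|V_{j'}\|_\infty.$$
Summation and Taylor's formula give (10). □

*Proof of Lemma 5.7.* By the Markov property, $q(W_i,T_i)$ is the normalized product of the $k+1$ transition densities that involve $T_i$. So $q$ is bounded below and has bounded Hölder norm of order $s$. No transition density involves two sites of $I$. By (C1), the $T_i$, $i\in I$, are therefore independent given $\mathcal F$, with densities $q(W_i,\cdot)$.

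Their hazard rates are $\mu(W_i,t)/(2-t)$, where
$$\mu(w,t)=q(w,t)\Big/\int_0^1q(w,t+z(2-t))\,dz .$$
The function $\mu$ has the same regularity as $q$, is bounded below, and satisfies $\mu(w,2)=1$. Moreover,
$$v(w,t)=\log\mu(w,t)-\int_1^t\frac{\mu(w,u)-1}{2-u}\,du .\tag{15}$$

(i) Subdivide each cube into subcubes whose sides are smaller by a large fixed factor. Let $\Omega$ be the event on which:

- each subcube of $\mathcal X$ contains $\asymp nh^d$ of the $X_i$;
- each class of the relation $i\approx j$ has $O(ng^{D_0})$ elements;
- each subcube in the range of $W_i$ contains $O(ng^{D-1})$ of the $W_i$, $i\in I$, and $\gtrsim ng^{D-1}$ of those for which $\min_{|j|\le k}C_{i+j}\ge2$.

This event belongs to $\mathcal F$. Given the past, a block of $2k+1$ successive $Z_i$ has density bounded above and below. Comparison with binomial variables, within residue classes modulo $2k+1$, controls all counts that do not involve $\mathbf C$. Given $(Z_i)$ and the earlier censoring times, a block has complete follow-up with probability at least $\gamma^{2k+1}$, by (C1) and (C2). A second binomial comparison controls the remaining counts. All the means grow at least as a power of $n$, so $\mathbb P(\Omega^c)\lesssim1/n$.

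The lower Riemann sums of the square of a polynomial of fixed degree approach its integral uniformly over coefficient vectors of norm one. If the subdivision factor is large enough, the Gram matrices defining $\omega_i$ therefore have eigenvalues $\asymp nh^d$ on $\Omega$. This proves (i).

(ii) Put $\Sigma_c=\mathbb E[\hat\Sigma_c\mid\mathcal F]$. Since $\mathbb P(T_i\ge t\mid\mathcal F)\asymp2-t$, the same Riemann sum argument shows that the eigenvalues of $\Sigma_c$ are $\asymp ng^D$ on $\Omega$. Define
$$S_{i,c}=\Delta_i\Big\{\delta_iP_c(W_i,Y_i)-\int_1^21_{\{t\le Y_i\}}(P_c\,\mu)(W_i,t)\frac{dt}{2-t}\Big\}.$$
Given $\mathcal F$, these vectors are centred and independent over $i$. Also $\sum_c|S_{i,c}|\lesssim\tau_i$.

Consider the exposure $\int_1^{T_i}1_c(W_i,t)\,dt/(2-t)$. Its conditional moment of order $j\ge1$ is $O(j!\,g)$. Indeed, in the last time interval its tail at $z$ is $O(ge^{-z})$. In any other interval it is at most $\log2$ and has mean $O(g)$.

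Also $\mathbb P((W_i,T_i)\in c\mid\mathcal F)\lesssim g$, and only $O(ng^{D-1})$ indices contribute to $c$. By Bernstein's inequality and a union bound, with conditional probability $1-O(1/n)$,
$$\max_c\Big\{\|\hat\Sigma_c-\Sigma_c\|+\Big|\sum_iS_{i,c}\Big|\Big\}\lesssim\beta_n\,ng^D .$$

On each cube, $\mu$ is within $O(g^s)$ of a polynomial of degree less than $s$, and $g^s\lesssim\beta_n^2$. Substituting this approximation in the definition of $\hat\mu$, and then replacing $\hat\Sigma_c^{-1}$ by $\Sigma_c^{-1}$, gives
$$\hat\mu-\mu=\sum_{i\in I}e_i+O(\beta_n^2),\qquad e_i=\sum_cP_c^\top\Sigma_c^{-1}S_{i,c},\qquad\Big\|\sum_ie_i\Big\|_\infty\lesssim\beta_n .$$
Set
$$\Xi_i(w,t)=\frac{e_i(w,t)}{\mu(w,t)}-\int_1^{t\wedge(2-1/n)}\frac{e_i(w,u)}{2-u}\,du .$$
Truncating (15) at $2-1/n$ costs $O(n^{-(s\wedge1)})=O(\beta_n^2)$, because $\mu(w,2)=1$. The truncated integral operator has norm $\log n$ on bounded functions. Expanding the logarithm gives both uniform bounds in (ii). By Fubini's theorem,
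$$\int_1^2|\Xi_i(w,t)|\,dt\lesssim\int_1^2|e_i(w,t)|\,dt\lesssim\frac{g\,\tau_i1_{\{w\approx W_i\}}}{ng^D}.$$

(iii) Let $\Omega'\supset\Omega$ be the event in the first item above. It depends only on $X_1,\dots,X_n$. By the conditional Jensen inequality, it suffices to bound
$$\mathbb E\Big[1_{\Omega'}\Big\|\sum_i\omega_iT_i^{-\ell}-m_\ell\Big\|_\infty\Big].$$
The stationary density is an average of transition densities, so $m_\ell$ has bounded Hölder norm of order $s$. Hence $\|\sum_i\omega_im_\ell(X_i)-m_\ell\|_\infty\lesssim h^s$ on $\Omega'$.

Let $\phi(Z_i)$ be $T_i^{-\ell}-m_\ell(X_i)$ multiplied by a rescaled monomial supported on one cube of side $h$. It is bounded and centred. Its conditional absolute mean given the past is $O(h^d)$. The lower bound on the transition density then gives, for some $\rho<1$,
$$|\mathbb E[\phi(Z_{i+l})\mid Z_j,\,j\le i]|\lesssim h^d\rho^l,\qquad l\ge1 .$$
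Let $\phi^+_i=O(h^d)$ be the sum of these conditional expectations over $l\ge1$. The variables $\phi(Z_i)+\phi_i^+-\phi^+_{i-1}$ are bounded martingale differences with conditional variance $O(h^d)$.

Bernstein's inequality for martingales [10] gives $|\sum_i\phi(Z_i)|\lesssim(nh^d\log n)^{1/2}$ for all cubes and monomials, with probability $1-O(1/n)$. Multiplication by the inverse Gram matrices gives an error $O(h^s)$. On the remaining part of $\Omega'$ the error is bounded. □
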